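# A Counting Proof of the Optimality of a Permutation Test that Leverages External Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Oncology trials are often too small to detect treatment effects confined to a biomarker subgroup, and external data can supply part of the missing information. Ren, Ferrari, Fortini, Ventz and Trippa (2025) proposed a permutation test whose statistic is the predictive likelihood of the trial data given the external data. Their main result states that this test has level $\alpha$ and attains the largest Bayesian expected power among all $\alpha$-level tests. They deduce it from a theorem of Lehmann and Stein (1949). The proofs of that theorem known to us rely on the Neyman–Pearson lemma or on a related optimization result. Here we prove the result in full by counting. We cut the predictive likelihood into horizontal layers. On each layer the permutation test either always rejects or spends its entire error allowance, so no competitor can do better. Tonelli's theorem is the only outside result that we use.

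## 1 Introduction

Targeted cancer therapies often benefit only some of the patients in a randomized clinical trial (RCT). External data (ED) from earlier studies can help to detect such effects, but differences between the trial and the external population can inflate the rate of false positives. Zhu et al. (2026) review methods that address this risk. Among them is the ED augmented permutation test (ED-PT) of Ren et al. (2025), in which the ED affect only the ranking of the possible treatment assignments. Proposition 1 of that paper, its main theoretical result, shows that the ED-PT controls false positives and maximizes the Bayesian expected power (BEP).

The underlying testing problem has a long history. Lehmann and Stein (1949) found the most powerful test of an invariance hypothesis against a simple alternative. Later treatments solve an optimization problem on each *orbit*, the set of permuted versions of one dataset. Lehmann and Romano (2005, Section 5.9) do so with the Neyman–Pearson lemma, Roach and Valdar (2018) with the continuous knapsack problem, and Koning (2023) within a theory of optimal e-values. Tabri (2026) recently derived the Neyman–Pearson lemma itself from the duality of a matching problem. It is also well known that power averaged over a prior equals power against the marginal likelihood (see, for example, Fowlie, 2023).

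We give a self-contained proof of the optimality of the ED-PT that needs no optimization result. We keep the classical averaging over orbits, including the usual argument for the level (Hoeffding, 1952). We then reduce the power comparison to the case of a likelihood that takes only the values zero and one, where it is immediate. The device that makes this reduction is also classical. It is the layer-cake representation, used in the same way to prove the Hardy–Littlewood rearrangement inequality (Lieb and Loss, 2001, Theorems 1.13 and 3.4). Our contribution is limited to its use in this problem.

## 2 Method

### 2.1 Notation

We follow the notation of Ren et al. (2025). The RCT data are $\mathcal D=(Y,X,A)$, with outcomes $Y\in\mathbb R^n$, covariates $X\in\mathbb R^{n\times d}$ and treatment assignments $A\in\{0,1\}^n$. The external dataset $\mathcal D_E$ is arbitrary and is held fixed. All functions are assumed measurable.

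Let $\mathcal T$ be the set of the $n!$ permutations of $(1,\ldots,n)$. For $\tau\in\mathcal T$, put $A^{(\tau)}=(A_{\tau_1},\ldots,A_{\tau_n})$ and $\mathcal D^{(\tau)}=(Y,X,A^{(\tau)})$. The null hypothesis is

$$H_0:\quad \mathcal D^{(\tau)}\text{ and }\mathcal D\text{ have the same distribution for every }\tau\in\mathcal T,$$

and $\mathcal P_0$ is the set of distributions that satisfy it. A test is a function $\psi(\mathcal D)\in[0,1]$, the probability of rejecting $H_0$. It has level $\alpha\in[0,1]$ if $\mathbb E_p[\psi(\mathcal D)]\le\alpha$ for all $p\in\mathcal P_0$.

The only property of the randomization that we need is that

$$(X,A^{(\tau)})\text{ and }(X,A)\text{ have the same distribution for every }\tau\in\mathcal T.\tag{1}$$

This holds when the assignments are independent of $X$ and are *iid* or exchangeable, which is how we read the assumption of Ren et al. (2025). Since $H_0$ implies (1), no design compatible with the null hypothesis is excluded.

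### 2.2 Optimality of the ED Augmented Permutation Test

*Working model and test statistic.* A working model specifies densities $q_\theta(y\mid x,a)$ with respect to a $\sigma$-finite measure $dy$, such as Lebesgue or counting measure. Let $\pi(d\theta\mid\mathcal D_E)$ be the distribution of its parameters given the ED. The model need not be parametric or correctly specified. The test statistic is

$$m(\mathcal D)=\int q_\theta(Y\mid X,A)\,\pi(d\theta\mid\mathcal D_E).\tag{2}$$

*The randomized test.* Consider the list of $n!$ values $m(\mathcal D^{(\tau)})$, $\tau\in\mathcal T$. Its $(1-\alpha)$-quantile $t_\alpha$ is the smallest entry that is exceeded by at most $\alpha n!$ entries. Let $N_>$ and $N_=$ count the entries greater than and equal to $t_\alpha$, so that $N_=\ge1$ and $N_>\le\alpha n!\le N_>+N_=$. The ED-PT is

$$\phi(\mathcal D)=\begin{cases}1&\text{if }m(\mathcal D)>t_\alpha,\\ (\alpha n!-N_>)/N_=&\text{if }m(\mathcal D)=t_\alpha,\\ 0&\text{if }m(\mathcal D)<t_\alpha.\end{cases}\tag{3}$$

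*The optimality criterion.* The BEP of a test $\psi$ is

$$\mathrm{BEP}(\psi)=\mathbb E_{(X,A)}\left[\int\!\!\int\psi(y,X,A)\,q_\theta(y\mid X,A)\,dy\;\pi(d\theta\mid\mathcal D_E)\right].\tag{4}$$

**Proposition 1** (Ren et al., 2025). *For every $\alpha\in[0,1]$, the test $\phi$ satisfies $\mathbb E_p[\phi(\mathcal D)]=\alpha$ for all $p\in\mathcal P_0$. Under (1), $\mathrm{BEP}(\psi)\le\mathrm{BEP}(\phi)$ for every $\alpha$-level test $\psi$ of $H_0$.*

The complete proof is in Section SM1. It compares $\psi$ and $\phi$ on the *layers*

$$S_s=\{\tau\in\mathcal T:\ m(\mathcal D^{(\tau)})>s\},\qquad s\ge0.$$

Let $\mu$ be the product of $dy$ and the distribution of $(X,A)$. The argument also gives two further properties, which we verify in Section SM2.

1. The largest attainable BEP is $\int\!\int_0^\infty\min\{\alpha,\,|S_s|/n!\}\,ds\,d\mu$.
2. The test $\phi$ remains optimal if its competitors must control false positives only under null distributions that have a density with respect to $\mu$.

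### 2.3 Comparison with Earlier Proofs

*The proof of Ren et al. (2025).* That proof obtains the level from Theorem 15.2.1 of Lehmann and Romano (2005) and the power comparison from Theorem 2 of Lehmann and Stein (1949). It then argues that $\phi$ maximizes the power conditionally on $(X,A)$. We need none of these three steps.

The last step also cannot be taken literally. If an assignment $a_0$ has at least $1/\alpha$ distinct rearrangements, then the test $\mathbb I(A=a_0)$ has level $\alpha$ and has conditional power one given $A=a_0$. The proposition is unaffected, because it concerns power averaged over $A$.

*The proof of Lehmann and Stein (1949).* As summarized by Roach and Valdar (2018, Section 2.3), this argument constructs an auxiliary null density from the alternative. It identifies the permutation test as a likelihood ratio test and applies an extension of the Neyman–Pearson lemma. Our proof constructs no such density and forms no likelihood ratio.

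*Proofs on orbits.* These are the closest to ours, and the simplest that we know. We share with them the fact that an $\alpha$-level test averages at most $\alpha$ on each orbit (see Koning, 2023, Theorem 1, for a general version). They go on to maximize a weighted sum under two simultaneous constraints, the bound on the average and the bound $\psi\le1$. In the Neyman–Pearson solution, $t_\alpha$ is a Lagrange multiplier that combines the two constraints.

On a single layer all the weights are equal, and one constraint alone settles the comparison. The optimization step therefore disappears, and only sums of nonnegative terms are compared. The gain over the orbit proofs is modest and lies in the ingredients required. It is not a gain in length, since the Neyman–Pearson argument can also be written out in a few lines.

### 2.4 An Example with Binary Outcomes

*Working model.* Suppose that there are no covariates and that the response rates of the two arms have independent uniform priors. The ED consist of one control patient who did not respond. Given the ED, the control response rate is $\mathrm{Beta}(1,2)$ and the experimental rate is still uniform.

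*The layers.* Take four patients, two of them treated, with $Y=(1,1,0,0)$, and let $\alpha=1/4$. There are six distinct assignments. The statistic $m$ equals $6/36$ if both responders are treated, $2/36$ if neither is, and $1/36$ in the other four cases.

Let $\psi_1,\ldots,\psi_6$ be the rejection probabilities of an $\alpha$-level test, in this order. Their sum is at most $6\alpha=3/2$. The contribution of these six datasets to the BEP is proportional to

$$6\psi_1+2\psi_2+\psi_3+\cdots+\psi_6=4\psi_1+(\psi_1+\psi_2)+(\psi_1+\cdots+\psi_6)\le4+\tfrac32+\tfrac32.$$

The ED-PT has rejection probabilities $(1,\tfrac12,0,0,0,0)$ and attains all three bounds.

*The role of the assumptions.* Now take two patients, one of them treated, with the same ED and $\alpha$. The ED-PT rejects with probability $1/2$ if only the treated patient responds, $1/4$ if the outcomes agree, and $0$ otherwise. Its BEP is $\frac12\cdot\frac13+\frac14\cdot\frac12=\frac7{24}$. Two competitors show the limits of Proposition 1.

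- Suppose that $A=(1,0)$ with probability one. The test $\frac12\mathbb I\{A=(1,0)\}$ has level $1/4$ for $H_0$ and BEP equal to $1/2$. Thus (1) cannot be replaced by independence of assignments that are not identically distributed.
- Suppose that the null hypothesis is narrowed to *iid* Bernoulli$(w)$ outcomes, independent of $A$. The test that rejects when only the treated patient responds has type I error $w(1-w)\le1/4$ and BEP equal to $1/3$. Thus optimality can fail for a parametric null hypothesis.

## 3 Discussion

The ED-PT is optimal because it spends a fixed error allowance on the assignments in decreasing order of their predictive likelihood. The layers of the likelihood are nested, so this single ordering is best on all of them at once. The working model and the ED serve only to determine the ordering.

Like the original result, Proposition 1 concerns the randomized test based on all permutations, with power averaged under the working model. We have not revisited the Monte Carlo and one-sided versions of the test, or the limiting power calculations, in Ren et al. (2025).

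## Supplementary materials

### SM1 Proof of Proposition 1

For a function $f$ of the data, write $f_\tau=f(\mathcal D^{(\tau)})$. Let $\psi$ be any $\alpha$-level test.

**Step (i): totals.** Composition with a fixed permutation, on either side, is a bijection of $\mathcal T$. Hence all the datasets $\mathcal D^{(\tau)}$ have the same $t_\alpha$, $N_>$ and $N_=$, and (3) gives $\sum_\tau\phi_\tau=\alpha n!$. Under any $p\in\mathcal P_0$, each of these $n!$ terms has expectation $\mathbb E_p[\phi(\mathcal D)]$. Therefore $\mathbb E_p[\phi(\mathcal D)]=\alpha$.

By the same bijection, if $\mathcal D$ is fixed and $\tau$ is uniform on $\mathcal T$, then the distribution of $\mathcal D^{(\tau)}$ belongs to $\mathcal P_0$. Under this distribution $\psi$ rejects with probability $\sum_\tau\psi_\tau/n!$. Thus, for every $\mathcal D$,

$$\sum_{\tau\in\mathcal T}\psi_\tau\ \le\ \alpha n!\ =\ \sum_{\tau\in\mathcal T}\phi_\tau.\tag{S.1}$$

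**Step (ii): layers.** For every $\mathcal D$ and every $s\ge0$, the layer $S_s=\{\tau:m_\tau>s\}$ satisfies

$$\sum_{\tau\in S_s}\psi_\tau\ \le\ \sum_{\tau\in S_s}\phi_\tau.\tag{S.2}$$

Indeed, if $s\ge t_\alpha$, then $\phi_\tau=1\ge\psi_\tau$ on $S_s$. If $s<t_\alpha$, then $\phi_\tau=0$ outside $S_s$, so the right-hand side is the whole total $\alpha n!$ and (S.1) applies.

**Step (iii): adding the layers.** For any test $\xi$,

$$\mathrm{BEP}(\xi)=\int\xi\,m\,d\mu=\frac1{n!}\int\sum_{\tau\in\mathcal T}\xi_\tau m_\tau\,d\mu=\frac1{n!}\int\!\!\int_0^\infty\sum_{\tau\in S_s}\xi_\tau\;ds\,d\mu.\tag{S.3}$$

The first equality follows from (2), (4) and Tonelli's theorem, which allows nonnegative functions to be integrated against $\sigma$-finite measures in any order. The second holds because, by (1), each map $\mathcal D\mapsto\mathcal D^{(\tau)}$ preserves $\mu$. The third uses $m_\tau=\int_0^\infty\mathbb I(m_\tau>s)\,ds$.

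Substituting (S.2) into (S.3) gives $\mathrm{BEP}(\psi)\le\mathrm{BEP}(\phi)$. $\square$

### SM2 Further Properties of the ED-PT

1. *The largest attainable BEP.* The right-hand side of (S.2) is at most $|S_s|$ and at most $\alpha n!$. By Step (ii) it equals one of these two numbers, so it equals their minimum. The formula follows from (S.3).

2. *Null distributions with densities.* Suppose that $\mathbb E_p[\psi(\mathcal D)]\le\alpha$ is known only for those $p\in\mathcal P_0$ that have a density with respect to $\mu$. Steps (ii) and (iii) need (S.1) only for $\mu$-almost every $\mathcal D$. Let $B$ be the set where (S.1) fails, and assume that $\mu(B)>0$.

   Since $dy$ is $\sigma$-finite, there are a set $C\subset\mathbb R^n$ and an integer $k$ such that $B'=B\cap\{Y\in C,\ \sum_iA_i=k\}$ satisfies $0<\mu(B')<\infty$. Both $B'$ and $\mu$ are invariant under permutations of $A$. Hence $p'=\mu(\,\cdot\cap B')/\mu(B')$ is a null distribution with a density. But $\mathbb E_{p'}[\psi]=\mathbb E_{p'}[\sum_\tau\psi_\tau]/n!>\alpha$, a contradiction.

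Under $p'$, and under the null distributions constructed in Step (i), $A$ is exchangeable and independent of $(Y,X)$. All the conclusions therefore remain valid if these two randomization properties are made part of the definition of $\mathcal P_0$.

## References

Fowlie, A. (2023). Neyman–Pearson lemma for Bayes factors. *Communications in Statistics – Theory and Methods* 52(15), 5379–5386.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* 23(2), 169–192.

Koning, N. W. (2023). Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.

Lehmann, E. L. and J. P. Romano (2005). *Testing Statistical Hypotheses* (3rd ed.). Springer.

Lehmann, E. L. and C. Stein (1949). On the theory of some non-parametric hypotheses. *Annals of Mathematical Statistics* 20(1), 28–45.

Lieb, E. H. and M. Loss (2001). *Analysis* (2nd ed.). American Mathematical Society.

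Ren, B., F. Ferrari, S. Fortini, S. Ventz, and L. Trippa (2025). Leveraging external data for testing experimental therapies with biomarker interactions in randomized clinical trials. arXiv:2506.04128.

Roach, J. and W. Valdar (2018). Permutation tests of non-exchangeable null models. arXiv:1808.10483.

Tabri, R. V. (2026). A partial-matching proof of the Neyman–Pearson lemma. arXiv:2611.07368.

Zhu, K., R. Izem, P. Yang, Y. Yuan, H. Pang, et al. (2026). Externally controlled trials: A review of design and borrowing through a causal lens. arXiv:2605.03282.
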